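\documentclass[preprint,12pt,authoryear,nopreprintline]{elsarticle}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diam}{diam}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\abs}[1]{\left|#1\right|}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}

\begin{frontmatter}

\title{An elementary consistency proof for random forests in metric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the theorem of Bult\'e and S{\o}rensen that honest, subsampled random forests are pointwise consistent for Fr\'echet regression in a compact metric space. The original argument uses a H\'ajek projection and a bound on leaf diameters that rests on uniform concentration over very small rectangles. We need neither. The leaves are controlled through a fixed number of splits at the top of the tree, where the law of large numbers on a finite grid is enough, and the variance is controlled by averaging over disjoint subsamples. The hypotheses are unchanged, and no result on forests, empirical processes or M-estimation is invoked.
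\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec-intro}

We consider random forests whose responses lie in a metric space and whose predictions are weighted Fr\'echet means. \citet{bulte2023} proved that such a forest, which they call the Metric Random Forest (MRF), is consistent at every point of the covariate space. Our aim is a proof of their theorem from first principles, with the weak law of large numbers as its only limit theorem.

The forests of \citet{breiman2001} were interpreted as weighting schemes by \citet{meinshausen2006} and \citet{athey2019}. \citet{qiu2024} combined these weights with the Fr\'echet regression of \citet{petersen2019}, and \citet{bulte2023} made the trees cheaper to grow by using medoids to choose the splits. A different construction, which aggregates the predictions of the trees, is due to \citet{capitaine2024}.

The consistency proof of \citet{bulte2023} draws on four parts of \citet{wager2018}. The variance is handled by a H\'ajek projection, using Lemma~7 of that paper and an estimate from the proof of its Theorem~5. The bias is handled as in its Theorem~3, using its Lemma~2 on the diameter of a leaf. This last lemma holds the main difficulty, because splits are balanced in terms of sample counts while the bias depends on lengths. It is stated for uniform covariates, and its proof converts counts into lengths with the concentration theory of \citet{wager2015}, applied simultaneously to almost all ancestors of the leaf.

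Other work treats this step under different conditions. The consistency theorem of \citet{qiu2024} assumes that the leaves shrink, with a reference to the same lemma. \citet{bladt2026} give elementary proofs for honest trees with real responses. Their leaves contain a growing number of observations, and their Corollary~2.18 obtains shrinkage from an additional balance condition on each coordinate. \citet{bettinger2026} derive rates for single random-split trees from Vapnik--Chervonenkis bounds, which also call for growing leaves. In the theorem considered here, a leaf may contain a single observation.

Our simplification is to convert counts into lengths only for the first $t$ splits, with $t$ fixed. The cells involved hold a fixed fraction of the subsample, so one finite grid measures all of them up to a constant factor, and later splits can only make them smaller. The ingredients have precedents. Deriving shrinkage from balanced splits in random directions goes back to \citet{meinshausen2006}. Truncation at a fixed depth is used by \citet{scornet2015} for Breiman's forest, and the grid is the familiar device behind the Glivenko--Cantelli theorem. We replace the H\'ajek projection by the block representation of U-statistics of \citet[Section~5]{hoeffding1963}, and we use honesty as \citet{wager2018} do. The final passage to minimizers is the standard one \citep{newey1991,vaart1998,capitaine2024}, written out in a few lines. The contribution is the short, complete proof that results from this combination.

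Section~\ref{sec-background} fixes the notation. Section~\ref{sec-split} recalls the medoid rule and its consistency, which we also reprove. Section~\ref{sec-theory} states the hypotheses and the main theorem, and Section~\ref{sec-discussion} comments on their scope. All proofs are in the appendix.

\section{Background}\label{sec-background}

\subsection{Fr\'echet regression}

Throughout, $(\Omega,d)$ is a compact metric space of diameter $K$. The data $\mathcal D=\{(X_i,Y_i)\}_{i=1}^n$ are independent copies of a pair $(X,Y)\in[0,1]^p\times\Omega$, and $X$ has a density $f$ bounded away from zero and infinity. The conditional distribution of $Y$ given $X=x$ defines the conditional Fr\'echet function and the regression function,
\begin{equation*}
  M(\omega;x)=\E\left[d(\omega,Y)^2\mid X=x\right],
  \qquad
  m(x)=\argmin_{\omega\in\Omega}M(\omega;x).
\end{equation*}

\subsection{Forest weights}

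A tree is grown from a subsample $D\subset\mathcal D$ of size $s$ and a random seed $\xi$ independent of the data. It partitions $[0,1]^p$ into rectangles by recursive splits, each along one coordinate. Let $L(x)=L(x;\xi,D)$ be the leaf containing $x$, and let $I$ index the observations of $D$ that the tree uses for estimation. The weights and the objective function of the tree are
\begin{align*}
  w_i(x;\xi,D)&=\frac{\ind\{i\in I,\ X_i\in L(x)\}}{\#\{l\in I: X_l\in L(x)\}},\\
  T(\omega,x;\xi,D)&=\sum_{i=1}^n w_i(x;\xi,D)\,d(\omega,Y_i)^2 .
\end{align*}
The forest analyzed by \citet{bulte2023} averages over the seed and over all subsamples:
\begin{equation}\label{eq-forest}
  M_n^\star(\omega;x)=\binom ns^{-1}\sum_{D\subset\mathcal D,\ \abs{D}=s}\E_\xi\, T(\omega,x;\xi,D).
\end{equation}
Its prediction $m_n^\star(x)$ is any measurable minimizer of the continuous function $M_n^\star(\cdot\,;x)$ on $\Omega$.

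\section{The medoid splitting criterion}\label{sec-split}

The MRF scores a candidate split by the squared distances from the responses in each child cell to a medoid, that is, to a Fr\'echet mean computed with the observed responses as the only candidates. The main theorem does not depend on the score that is used. The substitution of medoids for means is supported by a separate result, Proposition~1 of \citet{bulte2023}; see \citet{arias2020} and \citet{evans2024} for related limit theorems.

\begin{proposition}\label{prop-medoid}
Let $M(\omega)=\E\, d(\omega,Y)^2$, and suppose that $\omega_\oplus\in\Omega$ satisfies, for all $\varepsilon>0$,
\begin{equation*}
  \inf_{\omega:\,d(\omega,\omega_\oplus)>\varepsilon}M(\omega)>M(\omega_\oplus)
  \qquad\text{and}\qquad
  \P[d(Y,\omega_\oplus)<\varepsilon]>0 .
\end{equation*}
If $\tilde\omega_n$ minimizes $M_n(\omega)=n^{-1}\sum_{i=1}^n d(\omega,Y_i)^2$ over $\{Y_1,\dots,Y_n\}$, then $d(\tilde\omega_n,\omega_\oplus)=o_P(1)$.
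\end{proposition}

\section{Asymptotic theory}\label{sec-theory}

\citet{bulte2023} require the forest to follow Specification~1 of \citet{athey2019}, with honesty and leaf sizes as in \citet[Definitions~2--5]{wager2018}. Written out, these conditions are as follows, for constants $\alpha,\pi>0$ and $k\in\mathbb N$.
\begin{enumerate}
  \item[(F1)] \emph{Symmetry and subsampling.} The randomized output of a tree does not depend on the order of the observations in $D$. Moreover, $s\to\infty$ and $s/n\to0$.
  \item[(F2)] \emph{Honesty.} The set $I$ is chosen independently of the data. It is the whole subsample or half of it, so that $r=\abs{I}$ equals $s$ or $\lfloor s/2\rfloor$. The splits may depend on $\xi$, on all covariates in $D$ and on the responses in $D$ outside $I$, but not on the responses in $I$.
  \item[(F3)] \emph{Balance.} Each child cell receives at least a fraction $\alpha$ of the $I$-observations in its parent. Each leaf holds at least $k$ and at most $2k-1$ of them.
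  \item[(F4)] \emph{Random directions.} At each split on the path to $x$, given the directions of the preceding splits on that path, every coordinate is chosen with probability at least $\pi$.
\end{enumerate}
Condition (F4) is part of Specification~1, although the summary in \citet{bulte2023} does not repeat it. Section~\ref{sec-discussion} shows that it cannot be omitted. The two assumptions on the distribution are also theirs.

\begin{assumption}[Well-separated minimum]\label{ass-sep}
For all $x\in[0,1]^p$, the minimizer $m(x)$ exists, and for all $\varepsilon>0$,
\begin{equation*}
  \eta(\varepsilon;x):=\inf_{\omega:\,d(\omega,m(x))>\varepsilon}M(\omega;x)-M(m(x);x)>0 .
\end{equation*}
\end{assumption}

\begin{assumption}[Lipschitz dependence on the covariates]\label{ass-lip}
For each $\omega\in\Omega$ there is a finite $C(\omega)$ such that $\abs{M(\omega;x)-M(\omega;x')}\le C(\omega)\lVert x-x'\rVert$ for all $x,x'\in[0,1]^p$.
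\end{assumption}

The following are Theorems~1 and~2 of \citet{bulte2023}. The first concerns the objective function, and the second is the main result.

\begin{theorem}\label{thm-unif}
Let (F1)--(F4) and Assumption~\ref{ass-lip} hold. Then, at every $x\in[0,1]^p$,
\begin{equation*}
  \Delta_n:=\sup_{\omega\in\Omega}\abs{M_n^\star(\omega;x)-M(\omega;x)}=o_P(1).
\end{equation*}
\end{theorem}

\begin{theorem}\label{thm-cons}
Let (F1)--(F4) and Assumptions~\ref{ass-sep} and~\ref{ass-lip} hold. Then, at every $x\in[0,1]^p$,
\begin{equation*}
  d(m_n^\star(x),m(x))=o_P(1).
\end{equation*}
\end{theorem}

\section{Discussion}\label{sec-discussion}

The proof separates the two requirements on the subsample size. Since $s\to\infty$, the first few splits of a tree are balanced in length as well as in count, which removes the bias. Since $s/n\to0$, the data contain many disjoint subsamples, which removes the variance. We do not recover the rate of shrinkage that \citet{wager2018} need for their central limit theorem, and consistency does not require it.

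Some variants follow at no extra cost. If the counts in (F3) refer to the whole subsample or to its splitting half, Lemma~\ref{lem-leaf} is proved with that set in place of $I$, and the theorems hold provided the weights are defined. The leaf size may vary with $n$ as long as $k=o(s)$. For a forest of $B$ independently drawn trees, the objective function is, given the data, an average of $B$ independent variables in $[0,K^2]$ with mean $M_n^\star(\omega;x)$. This adds $K^2/\sqrt B$ to the bound \eqref{eq-variance}, so any $B\to\infty$ suffices, in agreement with a remark of \citet{qiu2024}.

Finally, (F4) is needed, and it must be read conditionally on the earlier splits, as in the proof of Lemma~2 of \citet{wager2018}. Take $X$ uniform on $[0,1]^2$ and $Y=X^{(2)}\in\Omega=[0,1]$. Let each tree pick a coordinate by one fair coin toss and make median splits along that coordinate only. Each split then has either direction with unconditional probability $1/2$, and all the other hypotheses hold. When the first coordinate is picked, the weights are independent of the responses. Hence $\E\,m_n^\star(0)\ge1/4$ for all $n$, while $m(0)=0$.

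\appendix

\section{Proofs}

Fix $x\in[0,1]^p$. We write $\abs{R}$ for the volume of a rectangle $R$.

\subsection{Shrinkage of the leaves}

\begin{lemma}\label{lem-leaf}
Under (F1)--(F4), $\E\diam L(x)\to0$.
\end{lemma}

\begin{proof}
Let $\mu(R)$ be the fraction of the $r$ points $X_i$, $i\in I$, that lie in $R$. Choose $c\ge2$ with $2/c\le f\le c/2$, and fix a depth $t\in\mathbb N$.

\medskip\noindent\emph{Counts and volumes.}
Partition $[0,1]^p$ into cubes of side $1/g$, for a fixed integer $g\ge4pc/\alpha^t$. Let $G$ be the event that $\abs{Q}/c\le\mu(Q)\le c\abs{Q}$ for each of these finitely many cubes $Q$. By the weak law of large numbers, $\P[G]\to1$.

For any rectangle $R\subset[0,1]^p$, the cubes that meet $R$ without being contained in it lie in at most $2p$ slabs of width $1/g$. Their total volume is thus at most $\alpha^t/(2c)$. Summing over the cubes that meet $R$, and over those contained in $R$, gives on $G$
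\begin{equation*}
  \mu(R)\le c\abs{R}+\frac{\alpha^t}{2}
  \qquad\text{and}\qquad
  \abs{R}\le c\,\mu(R)+\frac{\alpha^t}{2c}.
\end{equation*}
Therefore, on $G$,
\begin{equation}\label{eq-compare}
  \frac{\abs{R}}{2c}\le\mu(R)\le2c\abs{R}
  \qquad\text{for all rectangles $R$ with $\mu(R)\ge\alpha^t$.}
\end{equation}

\noindent\emph{The first $t$ splits.}
By (F3), every cell $C$ of depth at most $t$ has $\mu(C)\ge\alpha^t$. Once $\alpha^t r\ge2k$, no such cell is a leaf, so the path to $x$ has at least $t$ splits. Let $j_1,\dots,j_t$ be the directions of the first $t$. If one of them divides $C$, and $C'$ is the child not containing $x$, then \eqref{eq-compare} and (F3) give on $G$
\begin{equation*}
  \abs{C'}\ge\frac{\mu(C')}{2c}\ge\frac{\alpha\,\mu(C)}{2c}\ge\gamma\abs{C}>0,
  \qquad\text{where }\gamma=\frac{\alpha}{4c^2}.
\end{equation*}
Since $C$ and $C'$ differ in one side only, the split removes at least a fraction $\gamma$ of that side. No split lengthens a side, so on $G$ the $j$th side of $L(x)$ has length at most
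\begin{equation*}
  \prod_{u=1}^t\bigl(1-\gamma\,\ind\{j_u=j\}\bigr).
\end{equation*}
By (F4), each factor has conditional mean at most $1-\gamma\pi$ given the preceding ones. The diameter is at most the sum of the $p$ sides, and hence
\begin{equation*}
  \E\diam L(x)\le p\,(1-\gamma\pi)^t+p\,\P[G^c].
\end{equation*}
As $\gamma$ does not depend on $t$, the lemma follows by letting $n\to\infty$ and then $t\to\infty$.
\end{proof}

\subsection{Consistency of the forest}

\begin{proof}[Proof of Theorem~\ref{thm-unif}]
First fix $\omega$. Let $\theta_n=\E\,T(\omega,x;\xi,D)$ be the mean of one tree grown on $s$ independent observations.

\medskip\noindent\emph{Bias.}
Condition on $\xi$, $I$, the covariates and the responses outside $I$. By (F2), the weights are then fixed, and $d(\omega,Y_i)^2$ has mean $M(\omega;X_i)$ for $i\in I$. Thus $\theta_n=\E\sum_i w_i(x;\xi,D)M(\omega;X_i)$. The weights are nonnegative, sum to one and vanish unless $X_i\in L(x)$, so Assumption~\ref{ass-lip} and Lemma~\ref{lem-leaf} yield
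\begin{equation}\label{eq-bias}
  \abs{\theta_n-M(\omega;x)}\le C(\omega)\,\E\diam L(x)\to0 .
\end{equation}

\noindent\emph{Variance.}
Permute the observations uniformly at random, cut off $q=\lfloor n/s\rfloor$ disjoint blocks $D_1,\dots,D_q$ of size $s$, and set
\begin{equation*}
  A=\frac1q\sum_{b=1}^q\E_\xi\,T(\omega,x;\xi,D_b).
\end{equation*}
Given the data, each block is a uniformly chosen subsample, so $\E[A\mid\mathcal D]=M_n^\star(\omega;x)$ by \eqref{eq-forest}. Given the permutation, $A$ is an average of $q$ independent variables in $[0,K^2]$ with mean $\theta_n$, so $\E(A-\theta_n)^2\le K^4/q$. By Jensen's inequality and (F1),
\begin{equation}\label{eq-variance}
  \E\abs{M_n^\star(\omega;x)-\theta_n}\le\E\abs{A-\theta_n}\le K^2/\sqrt q\to0 .
\end{equation}

\noindent\emph{Uniformity.}
The triangle inequality gives $\abs{d(\omega,y)^2-d(\omega',y)^2}\le2K\,d(\omega,\omega')$ for all $y$. Averaging over $y$ shows that $M_n^\star(\cdot\,;x)$ and $M(\cdot\,;x)$ are $2K$-Lipschitz. For $\varepsilon>0$, compactness provides a finite $\varepsilon$-net $F\subset\Omega$, and
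\begin{equation}\label{eq-net}
  \Delta_n\le4K\varepsilon+\max_{\omega\in F}\abs{M_n^\star(\omega;x)-M(\omega;x)} .
\end{equation}
The maximum is $o_P(1)$ by \eqref{eq-bias} and \eqref{eq-variance}, and $\varepsilon$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-cons}]
By the definitions of $\Delta_n$ and $m_n^\star(x)$,
\begin{align*}
  M(m_n^\star(x);x)&\le M_n^\star(m_n^\star(x);x)+\Delta_n\\
  &\le M_n^\star(m(x);x)+\Delta_n\le M(m(x);x)+2\Delta_n .
\end{align*}
Hence $\P[d(m_n^\star(x),m(x))>\varepsilon]\le\P[2\Delta_n\ge\eta(\varepsilon;x)]$, which tends to zero by Assumption~\ref{ass-sep} and Theorem~\ref{thm-unif}.
\end{proof}

\subsection{Consistency of the medoid}

\begin{proof}[Proof of Proposition~\ref{prop-medoid}]
The functions $M_n$ and $M$ are $2K$-Lipschitz, so the weak law of large numbers and the net bound \eqref{eq-net}, applied to them, give $\delta_n:=\sup_\omega\abs{M_n(\omega)-M(\omega)}=o_P(1)$. Let $Y^\dagger_n$ be an observed response nearest to $\omega_\oplus$. For all $\varepsilon>0$,
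\begin{equation*}
  \P[d(Y_n^\dagger,\omega_\oplus)\ge\varepsilon]=\P[d(Y,\omega_\oplus)\ge\varepsilon]^n\to0 .
\end{equation*}
From $M_n(\tilde\omega_n)\le M_n(Y_n^\dagger)$ we obtain
\begin{equation*}
  M(\tilde\omega_n)\le M(Y_n^\dagger)+2\delta_n
  \le M(\omega_\oplus)+2K\,d(Y_n^\dagger,\omega_\oplus)+2\delta_n .
\end{equation*}
The last two terms are $o_P(1)$, and the separation of the minimum gives $d(\tilde\omega_n,\omega_\oplus)=o_P(1)$.
\end{proof}

\end{document}
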